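# Hotelling-Downs with Superlinear Facility Synergy: When the Mall Effect Backfires

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Hotelling-Downs game in which $k$ facilities compete for clients spread uniformly on an interval, and a client who visits a stack of $n$ co-located facilities pays the distance divided by $n^p$. Anshelevich, Lin, and Prisament proved a constant Price of Anarchy for $p=1$ and suggested that $p>1$ should help. We show that it hurts. The pure Price of Anarchy is at most $8/3$ for $p\le 1$, while its worst case over $k$ exceeds $8/3$ for every $p>1$.

Our main result is that for $1<p\le p^*\approx 1.4426$ it is unbounded. It equals $\Theta(k^{p-1})$ along multiples of $3$, and along all $k$ if $p<4/3$. It is bounded again for every fixed $p>2$, and it converges to exactly $2^p$ for every fixed $p\ge 10$. Whether it is bounded for $p^*<p\le 2$ remains open. For mixed equilibria it is $\Theta(k^{p-1})$ for every $p>1$.

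## 1 Introduction

The location game of Hotelling [10], carried into politics by Downs [4], is among the oldest models of competition. Facilities pick points on an interval, each client goes to the nearest one, and every facility wants as many clients as it can get.

Anshelevich, Lin, and Prisament [1] added *facility synergy* to this game. In their model, the distance to a stack of $n$ co-located facilities is discounted by a factor of $n$, so clients will travel farther to reach a mall. They proved that some Nash equilibrium is optimal for the clients, and that no equilibrium costs more than $225/64$ times the optimum.

The first open question in [1] asks what happens when the discount is $n^p$. The authors note that equilibria still exist for $p>1$, and they expect the Price of Anarchy to improve, because facilities have more reason to gather. In this paper we show that this expectation fails for every $p>1$. We also show that their constant bound does not survive even a slight increase of the exponent.

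### 1.1 Our Contributions

Let $\mathrm{PoA}_p(k)$ be the pure Price of Anarchy with $k$ facilities and exponent $p$. Let $p^*\approx1.4426$ be the unique solution of
$$\frac{1}{1+2^{-p}}+\frac{1}{1+(3/4)^p}=\frac43. \tag{1}$$
Our results are as follows, with $p$ fixed and $k\to\infty$.

| Exponent | Pure Price of Anarchy |
|---|---|
| $0<p\le 1$ | at most $8/3$ (whenever equilibria exist) |
| $1<p<4/3$ | $\Theta(k^{p-1})$ |
| $4/3\le p\le p^*$ | $\Theta(k^{p-1})$ along multiples of $3$ |
| $p^*<p\le 2$ | between $2^p-o(1)$ and $\frac83k^{p-1}$ |
| $2<p<10$ | between $2^p-o(1)$ and a constant depending on $p$ |
| $p\ge10$ | $2^p+o(1)$ |

*Our main result is that the Price of Anarchy jumps from a constant to a polynomial as soon as $p$ exceeds $1$.* The optimum gains a factor of $k^{p-1}$ by building one giant mall, but a row of small malls can remain stable. Consider a row of equal stacks, and let a facility join the stack next door. To first order, the enlarged stack gains $p/2$ of one facility's share on the side facing the stack that was left, and $p/4$ on the other side. The move does not pay when $3p/4<1$. With stacks of size three, the exact condition is $p\le p^*$.

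*We then prove that the Price of Anarchy is bounded again for every $p>2$.* In this range, every stack of every equilibrium holds a constant fraction of all facilities. This is the most technical part of the paper, since stacks may have arbitrary sizes and may serve disconnected sets of clients.

Strong synergy still does not restore the efficiency of $p=1$. For every $p>1$ and large $k$, two malls placed almost side by side form an equilibrium whose cost is $2^p-o(1)$ times the optimum. For $p\ge10$ this example is asymptotically the worst one.

Finally, *the recovery for $p>2$ depends on strategies being pure*. For every $p>1$, the Price of Anarchy is $\Theta(k^{p-1})$ for mixed equilibria and $(\frac83+o(1))k^{p-1}$ for coarse correlated equilibria (Appendix A).

### 1.2 Related Work

The closest work is [1], which treats $p=1$ and places the Price of Anarchy between $65/64$ and $225/64$. We take from it the model, the notions of core intervals and bubbles, and the comparison of utilities obtained by letting a facility join another stack. We know of no earlier bounds on the Price of Anarchy for $p>1$.

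For the classic game, Eaton and Lipsey [5] studied pure equilibria, and Fournier and Scarsini [8] proved that the Price of Anarchy on networks is at most $2$. Osborne and Pitchik [11] and Ewerhart [6] studied mixed equilibria, and we use an existence theorem from [11] in the appendix. Other variants let clients care about congestion [7] or popularity [9]. In the duopoly of Fournier and Schröder [9], pessimistic firms can settle a short distance apart, which resembles our twin malls.

The client sets in our game are the cells of a multiplicatively weighted Voronoi diagram [2]. Our general upper bound uses a deviation that does not depend on the other players' choices, which is the standard route to bounds for coarse correlated equilibria [3, 12].

## 2 Our Model and Superlinear Synergy

**The Game.** Each of $k\ge2$ facilities chooses a point of $X=[0,1]$, on which the clients are uniformly distributed. The facilities at one point form a *stack*. We number the stacks from left to right, and call consecutive stacks *neighbors*. Stack $i$ has location $x_i$, size $n_i$, and *weight* $w_i=n_i^p$.

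A client at $x$ uses a stack minimizing $c(x,x_i)=|x-x_i|/w_i$, and pays $c(x)=\min_i c(x,x_i)$. Ties occur at finitely many points, and we ignore them. Let $U_i$ be the set of clients using stack $i$, and let $u_i$ be its measure. Each facility in the stack has utility $v_i=u_i/n_i$. A placement is a (pure) *Nash equilibrium* if no facility can raise its utility by moving alone.

**Solution Cost and Price of Anarchy.** The cost of a placement is $\int_Xc(x)\,dx$. We define $\mathrm{PoA}_p(k)$ as the supremum, over Nash equilibria, of this cost divided by the minimum cost. Rescaling $X$ changes neither the equilibria nor this ratio. Constants in asymptotic notation may depend on $p$.

**Cores and Pieces.** The stacks cut $X$ into *gaps*. We use three elementary observations.

- **(O1)** If stack $i$ lies between stack $j$ and a client, and $w_i\ge w_j$, then the client prefers $i$ to $j$.
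- **(O2)** Let two stacks be at distance $d$ and have weight ratio $W>1$. The lighter one is preferred exactly on an interval that extends $d/(W+1)$ toward the heavier one and $d/(W-1)$ away from it. This interval has length $2Wd/(W^2-1)$.
- **(O3)** The minimum cost over any set of stacks is concave on an interval that has none of these stacks in its interior, since it is a minimum of linear functions. In particular, $c$ is concave on each gap, and $U_i$ meets each gap in an interval.

The *core* of stack $i$ is the maximal interval around $x_i$ contained in $U_i$. If $U_i$ has positive length in a gap that does not have $x_i$ as an endpoint, we call this part of $U_i$ a *piece* of $i$. The pieces make up the bubbles of [1]. By (O1), a stack whose two neighbors are at least as large as itself has no pieces.

## 3 Properties of the optimal solution

**Lemma 3.1.** *The optimal cost is $\frac1{4k^p}$ for $p\ge1$, and $\frac1{4k}$ for $0<p\le1$.*

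*Proof.* Among sets of measure $u_i$, the interval centered at $x_i$ is the cheapest to serve. Hence the clients of stack $i$ pay at least $u_i^2/(4w_i)$ in total, as in [1, Lemma 3.1]. By Cauchy–Schwarz, the cost is at least $1/(4\sum_iw_i)$. The sum of the weights is at most $k^p$ for $p\ge1$, and at most $k$ for $p\le1$. The two bounds are attained by one central stack and by evenly spaced singletons, respectively. ∎

One central stack is a Nash equilibrium for $p=1$ [1, Proposition 3.2]. Raising $p$ only strengthens the stack that a deviator leaves behind. Thus for all $p\ge1$ equilibria exist and the Price of Stability is $1$.

## 4 Properties of Nash equilibria

This section describes the equilibria under strong synergy. It is needed only for Theorems 5.4 and 5.5. Throughout, $p\ge2$, we rescale to $X=[0,k]$, and we fix a Nash equilibrium with at least two stacks. The average utility is then $1$.

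**Definition 4.1.** To *enlarge* stack $j$ is to add one facility to it while leaving all other stacks unchanged. Let $u_j^+$ be the measure of its clients afterwards, and let $\gamma_j=u_j^+-u_j$. The stack is **attractive** if $\gamma_j>v_j$.

**Lemma 4.1.** *For all $i\ne j$ we have $u_j^+\le(n_j+1)v_i$. Consequently $v_j\le(1+1/n_j)v_i$, all utilities lie in $[\frac12,2]$, and at most one stack is attractive.*

*Proof.* A facility that moves from $i$ to $j$ enlarges $j$ and weakens $i$, so it earns at least $u_j^+/(n_j+1)$. This proves the first claim. The next two follow from $u_j^+\ge u_j$ and the average utility being $1$. If $j$ is attractive, then $v_j<u_j^+/(n_j+1)\le v_i$ for all $i\ne j$, which can hold for only one $j$. ∎

The next two lemmas bound the gain from enlarging a stack. Both have mirror images, which we use freely. Define
$$\phi(q,\omega)=\frac{q(1+\omega)}{q+\omega}=1+\frac{(q-1)\omega}{q+\omega}.$$

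**Lemma 4.2.** *Suppose the core of $j$ extends a distance $r$ to the right of $x_j$, and $w_{j+1}\ge\omega w_j$. Let $1<q\le(1+1/n_j)^p$. After $j$ is enlarged, it serves $[x_j,x_j+\phi(q,\omega)r]$, and this interval lies in the gap between $j$ and $j+1$.*

*Proof.* By concavity, every slope of $c$ in this gap is at least $-1/w_{j+1}$. Hence $w_j\,c(x_j+r+y)\ge r-y/\omega$ for $y\ge0$ within the gap, and the gap extends at least to $y=\omega r$. The cost of the enlarged stack at that point, multiplied by $w_j$, is at most $(r+y)/q$. This is at most $r-y/\omega$ whenever $y\le(\phi(q,\omega)-1)r$, a bound smaller than $\omega r$. ∎

Let $[z,z+\ell]$ be a piece of $j$ with $x_j<z$. Its *predecessor* is the stack serving the clients just left of $z$. Its *gate* is the stack at the left end of its gap.

**Lemma 4.3.** *Let this piece have predecessor $s$ and gate $t$, and let $q=(1+1/n_j)^p$.*

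1. *We have $n_s<n_j$, the point $z$ is the right end of $U_s$, and $\gamma_s\ge\min\{\ell,\,pv_s/2\}$.*
2. *Enlarging $j$ wins it new clients of measure at least $(1-1/q)u_t/2$ in this gap.*

*Proof.* At $z$, the cost line of $s$ is steeper than the increasing cost line of $j$. Hence $n_s<n_j$ and $x_j<x_s<z$. By (O2), $z$ is the right end of $U_s$ and $u_s\le2(z-x_s)$.

Enlarging $s$ multiplies its weight by at least $1+p/n_s$. Its new cost is therefore at most $c(z)$ up to distance $p(z-x_s)/n_s\ge pv_s/2$ beyond $z$. Since $c$ increases on the piece, the first part follows.

For the second part, $c$ increases on $[x_t,z]$, so $t$ is the predecessor of a piece that starts no later than $z$. By the argument above, $u_t\le2(z-x_t)$. Concavity and $c(x_t)=0$ give $c(z-y)\ge c(z)/q$ for $0\le y\le(1-1/q)(z-x_t)$. At these points the enlarged stack $j$ costs at most $c(z)/q$. ∎

In particular, each stack is the predecessor of at most two pieces, one on each side.

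### Small Stacks

Enlargement alone does not rule out small stacks. We must also use the weakening of the stack that a facility leaves.

**Lemma 4.4.** *For each $n$ there is $\eta_n>0$, depending only on $n$, with the following property. Let $j$ be a non-attractive stack of size $n$, and suppose the stacks $j-3,\dots,j+3$ exist and have size at least $n$. Then some neighbor of $j$ has size $n$ and utility at least $(1+\eta_n)v_j$.*

*Proof.* Put
$$\sigma=1+\frac1n,\qquad q=\sigma^2,\qquad \alpha=\phi(q,q)=\frac{q+1}2,\qquad \beta=\phi(q,1)=\frac{2q}{q+1}.$$
Since $\alpha\beta=\sigma^2$ and $\alpha>\beta$, we can write $(\alpha+\beta)/2=(1+\eta_n)\sigma$ with $\eta_n>0$.

Multiply all costs by $n^p$. Because $p\ge2$, a stack of size $n$ now has slope $1$, a larger stack has slope at most $1/q$, and a stack of size $n-1$ has slope at least $q$.

By (O1), any stack of size $n$ among $j,j\pm1,j\pm2$ serves only its core. By symmetry, let $U_j=[x_j-a,x_j+r]$ with $a\le r$, and put $z=x_j+r$. If $n_{j+1}>n$, Lemma 4.2 gives $u_j^+\ge\beta a+\alpha r>\sigma u_j$, which makes $j$ attractive. Hence $n_{j+1}=n$, and $x_{j+1}\ge x_j+2r$.

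*Step 1: moving a facility from $j+1$ to $j$.* Let $D=x_{j+2}-x_j$. Set $R=\alpha r$ if $n_{j+2}>n$, and $R=\min\{\alpha r,\beta D/2\}$ if $n_{j+2}=n$. We claim that after the move, $j$ serves every client $x_j+y$ with $r\le y\le R$. Its cost there is at most $y/q$, and every stack had cost at least $r$ at $z$. We check each competitor.

- Stacks to the left of $j$ cost at least $r\ge y/q$.
- Stacks of size greater than $n$ cost at least $r-(y-r)/q$. This is at least $y/q$ because $y\le\alpha r$.
- If $n_{j+2}=n$, then stack $j+2$ costs $D-y$. This is at least $y/q$ because $y\le\beta D/2$.
- The client lies to the left of $x_{j+2}$. Indeed, $R<D$ if $n_{j+2}=n$, and $D\ge r+qr>R$ otherwise. So by (O1), stacks of size at most $n$ beyond $j+2$ cost more than $j+2$ does.
- The weakened stack $j+1$ exists only if $n\ge2$, and then $q\le9/4$. It costs at least $q(2r-y)$. This is at least $y/q$ because $\alpha\le2q^2/(q^2+1)$, which is equivalent to $(q-1)(q^2-2q-1)\le0$.

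On its left, $j$ serves length at least $\beta a$ by Lemma 4.2. The move is not profitable, so
$$\sigma u_{j+1}\ge\beta a+R. \tag{2}$$
If $R=\alpha r$, this gives $u_{j+1}\ge(1+\eta_n)u_j$, as required. It remains to exclude the case in which $n_{j+2}=n$ and $R=\beta D/2<\alpha r$.

*Step 2: in this case $j+1$ and $j+2$ are very close.* Put $u=u_{j+1}$, $d=x_{j+2}-x_{j+1}$, and $\tau=\sigma/\beta=1+\frac1{2n(n+1)}$. Lemma 4.2 gives $u_{j+1}^+\ge\beta u$. By Lemma 4.1, both $u_j$ and $u_{j+2}$ are then at least $u/\tau$. Since $D\ge2r+d$, inequality (2) gives $\tau u\ge u_j+d/2$. Hence
$$d\le2(\tau-1/\tau)u\le\frac{2u}{n(n+1)}. \tag{3}$$

*Step 3: moving a facility from $j+1$ to $j+2$.* We have $D<2\alpha r=(q+1)r$. So after this move, stack $j+2$ costs at most $(D-r)/q<r$ at $z$. It beats all stacks other than $j+1$ at both ends of $[z,x_{j+2}]$, and by (O3) it beats them on this whole interval. It therefore serves all of $U_{j+1}\cup U_{j+2}$, apart from what the weakened stack $j+1$ retains.

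Suppose $n\ge2$. The weight ratio of the two stacks is now $W\ge\left(\frac{n+1}{n-1}\right)^2$, so $W-1/W\ge8/n$. By (O2) and (3), stack $j+1$ retains at most $nd/4\le u/6$. Stack $j+2$ thus serves at least $(1+\frac{12}{13}-\frac16)u>\frac32u\ge\sigma u$.

Suppose $n=1$. Then $j+1$ disappears, and $\tau=5/4$, so $u_{j+2}\ge0.8u$ and $d\le0.9u$. The part of $U_{j+2}$ to the right of $x_{j+2}$ has length at least $u_{j+2}-d/2\ge0.35u$. By Lemma 4.2 it grows by a factor of at least $\beta=1.6$. Stack $j+2$ thus serves at least $(1+0.8+0.21)u>\sigma u$.

In both cases the move is profitable, a contradiction. ∎

**Corollary 4.1.** *For each $N$, the number of stacks of size less than $N$ is at most a constant $M_N$ that depends only on $N$.*

*Proof.* Call a stack *terminal* if it is attractive, or is among the first three or the last three. There are at most seven terminal stacks. By Lemma 4.4, from any other stack of size $n<N$ we can step to a stack at most three positions away that either is smaller, or has the same size and a utility larger by a factor of at least $1+\eta_n$. Utilities lie in $[\frac12,2]$, so we reach a terminal stack within a number of steps that depends only on $N$. ∎

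### Large Stacks

**Lemma 4.5.** *Let $p>2$. There are constants $\lambda<1$ and $M$, depending only on $p$, such that all but at most $M$ stacks $j$ have a neighbor of size less than $\lambda n_j$.*

*Proof.* Choose $\omega<1$ with $p\omega/(1+\omega)>1$, and let $\lambda=\omega^{1/p}$. Let $N$ be a large constant. We set aside the following stacks:

- the first and the last stack;
- the attractive stack, if there is one, and the at most two stacks that own a piece with an attractive predecessor;
- all stacks of size less than $N$.

These are at most $M=M_N+5$ stacks. Let $j$ be any other stack, and suppose both of its neighbors have size at least $\lambda n_j$. Put $n=n_j$ and $q=(1+1/n)^p$.

By Lemma 4.2, enlarging $j$ multiplies the length of its core by at least $\phi=\phi(q,\omega)$. Now consider a piece of $j$ of length $\ell$. Its predecessor $s$ is not attractive and $p>2$, so Lemma 4.3 gives $\ell\le v_s\le2$. If its gate $t$ has size at least $8$, then $u_t\ge4$, and $j$ gains at least
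$$2(1-1/q)\ge(\phi-1)\ell$$
in that gap. Different pieces of $j$ have different gates, so the remaining pieces have total length at most $2M_8$.

All these gains lie in different gaps. Since $u_j\ge n/2$, we obtain
$$\frac{\gamma_j}{v_j}\ge n(\phi-1)\Big(1-\frac{4M_8}{n}\Big).$$
The right side tends to $p\omega/(1+\omega)>1$ as $n\to\infty$. For large enough $N$ this makes $j$ attractive, a contradiction. ∎

**Proposition 4.1.** *For every $p>2$ there is $\varepsilon_p>0$ such that, in every Nash equilibrium, every stack has size at least $\varepsilon_pk$.*

*Proof.* This is trivial if there is only one stack. Otherwise, remove the at most $M$ exceptional stacks of Lemma 4.5. The others form at most $M+1$ runs of consecutive stacks. Let each of them point to a neighbor that is smaller by the factor $\lambda$.

Two stacks cannot point to each other, so within a run those pointing left come before those pointing right. Sizes fall geometrically along the arrows. A run therefore holds at most $2n_{\max}/(1-\lambda)$ facilities, where $n_{\max}$ is the largest stack size. Hence $n_{\max}=\Omega(k)$.

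Every client pays at most $k/n_{\max}^p$. Thus $n_j/2\le u_j\le2n_j^p\,k/n_{\max}^p$ for every $j$, which gives $n_j^{p-1}=\Omega(k^{p-1})$. ∎

## 5 Price of Anarchy

### An Upper Bound for All Exponents

A *coarse correlated equilibrium* is a distribution over placements under which no facility gains in expectation by committing in advance to a fixed location. Pure and mixed Nash equilibria are special cases.

**Theorem 5.1.** *For every $p>0$, every coarse correlated equilibrium on $X=[0,1]$ has expected cost at most $\frac2{3k}$. In particular, $\mathrm{PoA}_p(k)\le\frac83$ for $p\le1$, and $\mathrm{PoA}_p(k)\le\frac83k^{p-1}$ for $p\ge1$.*

*Proof.* Fix a placement with cost function $c$, and move one facility to a uniformly random point. Its departure only raises the costs of the other stacks, so it wins client $x$ whenever it lands within distance $c(x)$ of $x$. Its expected utility is at least
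$$\int_0^1\big(\min\{c(x),x\}+\min\{c(x),1-x\}\big)dx=2\int_0^1c-\int_0^1(c(x)-x)_+dx-\int_0^1(c(x)-1+x)_+dx.$$

The function $c$ is $1$-Lipschitz and vanishes at some point $z$. Choose $y\in[0,z]$ with $c(y)=y$. Then $z\ge2y$ and $|c(x)-y|\le|x-y|$. It follows that $(c(x)-x)_+$ vanishes for $x\ge y$ and has integral at most $y^2$. It also follows that $\int_0^z\min\{c(x),x\}\,dx\ge y^2$. Hence
$$\int_0^1(c(x)-x)_+\,dx\le\frac12\int_0^zc.$$
By symmetry, the last integral in the first display is at most $\frac12\int_z^1c$. So the deviator expects at least $\frac32\int_0^1c$.

In a coarse correlated equilibrium, each facility therefore expects at least $\frac32$ times the expected cost. The $k$ utilities sum to $1$, which proves the first claim. Lemma 3.1 gives the rest. ∎

### Weak Synergy: Many Small Malls

Our main construction depends only on the weights of stacks with at most four facilities. We state it for a general increasing weight function $w(n)$ in place of $n^p$.

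**Lemma 5.1.** *Suppose that $w(1)=1$, $w(2)\ge2$, $w(4)\le3w(2)$, and*
$$\frac{w(4)}{w(4)+w(2)}+\frac{w(4)}{w(4)+w(3)}\le\frac43. \tag{4}$$
*Then for $k=3m$ with $m\ge2$, there is a Nash equilibrium whose cost is at least $\frac{3w(k)}{k\,w(3)}$ times the optimum.*

*Proof.* Rescale to $X=[0,m]$, and place three facilities at each of $\frac12,\frac32,\dots,m-\frac12$. Every facility has utility $\frac13$.

Suppose a facility moves to an empty point $y$. All remaining stacks have weight at least $2$, so by (O1) it wins clients only in its own gap. Choose coordinates in which this gap is $[0,1]$, or is $[0,\frac12]$ with the stack at $0$. Every client $x$ that it wins satisfies $2|x-y|\le\min\{x,1-x\}$. Hence $x\in[\frac{2y}3,\frac{2y+1}3]$, and the facility earns at most $\frac13$.

Suppose instead that it joins another stack. Consider a client outside the two gaps next to that stack, at distance $\delta\le\frac12$ from its nearest stack. This client is at distance at least $1+\delta\ge3\delta$ from the enlarged stack. It does not switch, because $3\delta/w(4)\ge\delta/w(2)$.

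Of the two adjacent gaps, at most one borders the weakened stack. Such a gap yields at most the first term of (4). Any other gap yields at most the second term, including an end gap of length $\frac12$. The four facilities thus share at most $\frac43$, and the deviator again earns at most $\frac13$.

This equilibrium costs $m/(4w(3))$, while one central stack costs $m^2/(4w(k))$. ∎

**Theorem 5.2.** *Let $1<p\le p^*$, and let $k\ge6$ be a multiple of $3$. Then*
$$(k/3)^{p-1}\le\mathrm{PoA}_p(k)\le\tfrac83\,k^{p-1}.$$

*Proof.* For $w(n)=n^p$, the left side of (4) is the left side of (1), which increases with $p$. It equals $1.3328\ldots$ at $p=1.44$ and exceeds $\frac43$ at $p=1.45$, so $1.44<p^*<1.45$. Thus (4) holds and $2\le2^p\le3$. Now apply Lemma 5.1 and Theorem 5.1. ∎

The phenomenon is not special to powers. Suppose each pair of facilities in a stack adds a small bonus, so that $w(n)=n+\varepsilon\binom n2$. The hypotheses of Lemma 5.1 hold for $0<\varepsilon\le\frac25$, and the resulting lower bound $\frac{1+\varepsilon(k-1)/2}{1+\varepsilon}$ is linear in $k$.

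For $p<4/3$, the lower bound needs neither divisibility nor tiny stacks.

**Proposition 5.1.** *For $1<p<4/3$ we have $\mathrm{PoA}_p(k)=\Theta(k^{p-1})$ along all $k$.*

*Proof.* Fix a large constant $n$, and for $k\ge n^2$ write $k=mn+b$ with $0\le b<n$. Use $b$ stacks of size $n+1$, followed by $m-b$ stacks of size $n$. Cut $X=[0,k]$ into consecutive intervals of lengths $n_1,\dots,n_m$.

Let $h_0=n^{1-p}/2$ and $h_i=n_i^{1-p}-h_{i-1}$. Place stack $i$ at distance $n_i^ph_{i-1}$ from the left end of its interval. Its cost is then $h_{i-1}$ at that end and $h_i$ at the other. We have $h_{i+1}=h_{i-1}$ whenever $n_{i+1}=n_i$, so every $h_i$ is $(1+O(1/n))h_0$.

Neighbors are therefore at distance $n+O(1)$. All stacks have weights within a factor $1+O(1/n)$ of each other, even after one facility changes stacks, so by (O2) no pieces arise. Each stack serves its own interval, and every facility has utility $1$.

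A facility that moves to an empty point earns $O(n^{1-p})<1$. A facility that joins stack $j$ raises $\log w_j$ by $p/n+O(n^{-2})$, and lowers the log-weight of its old stack by $p/n+O(n^{-2})$. A change of $\delta=O(1/n)$ in the log-ratio of two neighboring weights moves their boundary by $\delta n/4+O(1/n)$. So $j$ gains at most $p/2+p/4+O(1/n)<1$, and the move is not profitable.

This equilibrium costs $\Omega(k)$, while the optimum on $[0,k]$ costs $k^{2-p}/4$. Theorem 5.1 gives the matching upper bound. ∎

### Twin Malls

**Theorem 5.3.** *For every $p>1$ we have $\liminf_{k\to\infty}\mathrm{PoA}_p(k)\ge2^p$.*

*Proof.* Take $X=[0,1]$, and use two stacks of sizes $n_1=\lceil k/2\rceil$ and $n_2=\lfloor k/2\rfloor$ at distance $d=k^{-1/2}$. Position them so that the indifferent client between them is at $n_1/k$.

Before and after any one facility switches stacks, the ratio $W$ of the larger weight to the smaller is $1+O(1/k)$. For large $k$ we have $W-1<d$, so by (O2) the two stacks split $X$ at a single point. Every facility has utility $1/k$.

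A switch to stack $j$ moves the splitting point by $O(d/k)=o(1/k)$. The mover then earns $(n_j/k+o(1/k))/(n_j+1)<1/k$. A facility that moves to an empty point earns at most $2/(n_2-1)^p<1/k$. So the placement is a Nash equilibrium for large $k$.

Both stacks are at $\frac12+o(1)$ and have weight $(1+o(1))(k/2)^p$. The cost is therefore $2^p+o(1)$ times the optimum. ∎

**Corollary 5.1.** *For every $p>1$ we have $\sup_k\mathrm{PoA}_p(k)>\frac83\ge\sup_k\mathrm{PoA}_1(k)$.*

*Proof.* For $p\le p^*$, use Theorem 5.2. For $p>p^*$, use Theorem 5.3 and $2^{1.44}>2.71$. The last inequality is Theorem 5.1. ∎

### Strong Synergy

**Theorem 5.4.** *For every $p>2$, the ratio $\mathrm{PoA}_p(k)$ and the number of stacks in any Nash equilibrium are bounded by constants that depend only on $p$.*

*Proof.* By Proposition 4.1, there are at most $1/\varepsilon_p$ stacks. Any one of them could serve all of $[0,1]$ at cost at most $1/(2(\varepsilon_pk)^p)$, which is $2\varepsilon_p^{-p}$ times the optimum. ∎

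**Theorem 5.5.** *For every $p\ge10$ and all sufficiently large $k$, every Nash equilibrium has at most two stacks. Moreover, $\lim_{k\to\infty}\mathrm{PoA}_p(k)=2^p$.*

*Proof.* A single stack costs at most twice the optimum, so consider an equilibrium on $[0,k]$ with at least two stacks. By Proposition 4.1, there are $O(1)$ stacks, each of size $\Theta(k)$. Lemma 4.1 then gives $u_j=n_j+O(1)$. For $i\ne j$ it also gives $u_j^+\le(n_j+1)(1+1/n_i)v_j$, and hence
$$\gamma_j\le1+n_j/n_i+o(1). \tag{5}$$

The predecessor $s$ of a piece is smaller than the piece's owner, so $\gamma_s\le2+o(1)$. Since $p/2\ge5$, Lemma 4.3 shows that the piece has length at most $2+o(1)$. All pieces together thus have length $O(1)$.

*Neighbors have similar sizes.* Let $i$ and $j$ be neighbors at distance $d$, with $\rho=n_j/n_i>1$ and $W=\rho^p$. By (O2), we have $u_j\ge Wd/(W+1)-O(1)$ and $u_i\le2Wd/(W^2-1)$. So $(W-1)u_i\le2u_j+O(1)$, that is,
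$$\rho^p\le2\rho+1+o(1). \tag{6}$$
Since $1.15^{10}>4$, for large $k$ this forces $\rho\le1.15$ and $W\le3.4$.

*There are only two stacks.* If some stack $j$ had two neighbors, Lemma 4.2 with $\omega=1/3.4$ would give $\gamma_j\ge p/4.4-o(1)\ge2.27-o(1)$. But (5) gives $\gamma_j\le2.15+o(1)$.

*The cost of two stacks.* Rescale to $X=[0,1]$ and multiply all costs by $(k/2)^p$, so that the optimum is $2^{-p}/4$. By Theorem 5.3, it suffices to show that the equilibrium costs at most $\frac14+o(1)$.

By symmetry, let $n_1=(1+\xi)k/2$ and $n_2=(1-\xi)k/2$ with $\xi\ge0$. The weights are now $w_{1,2}=(1\pm\xi)^p$, and $u_{1,2}=(1\pm\xi)/2+o(1)$. Pieces contribute $o(1)$ to the cost. A core contributes at most half its length times its largest client cost.

Let $h$ be the cost at the common end of the two cores, and let $h'$ be the cost at the other end of core $2$. The total cost is at most
$$\tfrac12\big(u_1^2/w_1+u_2\max\{h,h'\}\big)+o(1).$$
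If $h\ge h'$, we use $h\le u_1/w_1$ to bound this by $u_1/(2w_1)+o(1)\le\frac14+o(1)$.

Otherwise, note that $h+h'\le u_2/w_2$. Also $h'-h\le u_2/w_1$, because the clients of core $2$ could use stack $1$. Thus $h'\le\frac{u_2}2(\frac1{w_1}+\frac1{w_2})$, and the cost is at most
$$\frac{3(1+\xi)^{2-p}+(1-\xi)^{2-p}}{16}+o(1)=\frac{3+Y}{16(1+\xi)^{p-2}}+o(1),$$
where $Y=\rho^{p-2}$ and $\rho=n_1/n_2$.

By (6), we have $1\le Y\le3.1$ for large $k$. Moreover $1+\xi=\frac{2\rho}{1+\rho}\ge\rho^{2/5}$ for $1\le\rho\le\frac32$, as one sees by comparing logarithmic derivatives. Finally, $3+Y\le4Y^{2/5}$ on $[1,3.1]$, since this holds at both endpoints and the right side is concave. So the cost is at most $\frac14+o(1)$. ∎

## 6 Conclusion and Future Directions

Raising the synergy exponent above $1$ always worsens the worst-case Price of Anarchy. Just above $1$, rows of small malls remain stable while the optimum improves polynomially. Above $2$, only a bounded number of large malls can survive, but two of them can already cost a factor of $2^p$.

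We have not located the transition between these two regimes. For $p^*<p\le2$, we do not know whether the pure Price of Anarchy is bounded, or even whether there is a single threshold. The difficulty is that a distant stack can capture some of the clients freed by a departing facility, which may stabilize rows of small malls. We have also made no effort to optimize the constant $10$ in Theorem 5.5, and the limiting Price of Anarchy for $2<p<10$ remains to be determined.

## A Lower Bounds for Randomized Equilibria

We show that Theorem 5.1 is tight for randomized equilibria at every $p>1$, up to a constant factor for mixed equilibria and asymptotically for coarse correlated ones. We use the following result of Osborne and Pitchik [11]: *for $k\ge3$, the classic game with uniform clients on $[0,1]$ has a mixed Nash equilibrium in which all facilities draw their locations independently from the same atomless distribution $F$.*

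**Proposition A.1.** *For $p\ge1$ and $k\ge3$, some mixed Nash equilibrium has expected cost at least $\frac{2k}{k+1}k^{p-1}$ times the optimum.*

*Proof.* Let every facility play $F$. With probability one no two facilities coincide, even if one of them deviates to a fixed point. All relevant expected utilities are therefore those of the classic game, and the profile is an equilibrium for every $p$.

For $0\le r\le\frac12$ we have $\int_0^1F([x-r,x+r])\,dx\le2r$. By Jensen's inequality,
$$\int_0^1\Pr[c(x)>r]\,dx=\int_0^1\big(1-F([x-r,x+r])\big)^k\,dx\ge(1-2r)^k.$$
Integrating over $r$ shows that the expected cost is at least $\frac1{2(k+1)}$. Lemma 3.1 completes the proof. ∎

**Proposition A.2.** *For every $p>1$, the Price of Anarchy over coarse correlated equilibria is $(\frac83+o(1))k^{p-1}$.*

*Proof.* The upper bound is Theorem 5.1. For the lower bound, take $k$ large and let
$$\kappa=\frac43\Big(\frac1k-\frac2{(k-1)^p}\Big).$$
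With probability $1-\kappa$, put all facilities at one uniformly random point. With probability $\kappa/2$ each, place them independently and uniformly in $[0,1/k]$ or in $[1-1/k,1]$. By symmetry, every facility expects utility $1/k$.

A facility that commits to a point $y$ almost surely stands alone. In the three cases it earns at most $2/(k-1)^p$, $1-y/2$, and $(1+y)/2$, respectively. Its expected utility is thus at most $2/(k-1)^p+3\kappa/4=1/k$, so the distribution is a coarse correlated equilibrium.

Its expected cost is at least $\kappa(1-1/k)^2/2=(\frac23-o(1))/k$, and the optimum is $1/(4k^p)$. ∎
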